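# Reformulation Invariance Singles Out Maximum Fidelity in Quantum Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inference operator turns a prior and a set of constraints into an updated state. For classical measures, invariance under splitting and coarsening of the problem leaves the whole family of $f$-divergences available. We determine what it leaves when observables do not commute. Four consistency axioms, each satisfied classically by $f$-divergence minimisation, have exactly one solution on matrix algebras: maximise the fidelity with the prior. No divergence, ordering, linearity or continuity is assumed. Three of the axioms already exclude every quantum extension of Kullback–Leibler minimisation.

We also classify the continuous solutions of those three axioms. They are parametrised by positive kernels, each generated by the resolvent of an accretive operator. Such a solution selects the least element of a preorder only when the operator can be taken self-adjoint, so in the quantum setting invariance does not imply minimisation. Maximum fidelity corresponds to the zero operator. Its uniqueness extends to von Neumann algebras for constraints with an interior point.

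## 1 Introduction

Trésor, van de Laar and de Vries (2026) propose that an inference method should be determined by one principle: equivalent descriptions of a problem must receive the same answer. For classical measures, and for methods given by a continuous preorder, they derive $f$-divergence minimisation from this principle. They list the non-commutative case as an open direction.

One would expect that case to have more solutions, since a classical divergence has many quantum versions and Čencov's unique metric becomes an infinite family (Petz, 1996). We show that for inference the opposite happens.

### 1.1 Invariance for non-commuting observables

Splitting a problem into disjoint parts becomes a direct sum of algebras. Coarsening becomes restriction to a subalgebra. In particular, if the information concerns one subsystem, the conclusions about that subsystem must not depend on whether its environment is included in the description.

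The classical theory also asks that coarse information leave conditional distributions unchanged. Quantum states have no canonical conditionals, so we keep only a consequence of this requirement: restoring the original coarse description restores the original state.

### 1.2 Inference without an ordering

We replace the preorder by a weaker condition. An answer must stand when further constraints are added that it already satisfies. The difference matters, because some invariant quantum operators meet this condition and minimise nothing.

### 1.3 Contributions

1. Maximum fidelity is the only inference operator satisfying the four axioms (Theorem 4.1).
2. No invariant operator reduces to Kullback–Leibler (KL) minimisation on classical problems (Theorem 4.2).
3. We classify all continuous invariant operators and identify those given by a preorder (Theorem 4.5 and Proposition 5.1).
4. We lift the uniqueness theorem to von Neumann algebras without an axiom about limits (Theorem 4.6).

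### 1.4 Outline

Section 2 reviews earlier work and Section 3 explains the result on an example. Section 4 states the axioms and theorems, and Section 5 describes the space of solutions. Sections 6 and 7 discuss the scope of the results. Appendix A contains the finite-dimensional proofs, Appendix B the lift to von Neumann algebras, and Appendix C the kernel inequalities used in Appendix A.

## 2 Related Work

Classical inference operators were axiomatised by Shore and Johnson (1980), Paris and Vencovská (1990) and Csiszár (1991). The main clause of our axiom Q1 is Nash's (1950) independence of irrelevant alternatives, called obstinacy by Paris and Vencovská and consistency by Csiszár. The idea of recovering a Lagrange multiplier from consistency and locality is Csiszár's. Axioms Q2 and Q3 transcribe the Isolated System and Coarse-grain Consistency axioms of Trésor et al. (2026), and Q4 replaces their Prior Consistency. All these works are commutative.

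Quantum axiomatisations have mostly led to the Umegaki relative entropy. Wilming, Gallego and Eisert (2017) and Longo (2026) characterise its numerical value. Vanslette (2017) derives it as an updating tool, starting from a differentiable ranking functional. Its minimisation violates Q3. Another line of work characterises the Petz map among rules for reversing channels (Parzygnat and Buscemi, 2023; Surace, Li and Buscemi, 2026). There the input is a channel rather than a constraint set, and the output is linear by assumption.

Fidelity has been used for inference as a chosen figure of merit. Bai, Buscemi and Scarani (2025) obtain a quantum Bayes rule by maximising it, and ask what other choices would give. Afham and Tomamichel (2026) compute fidelity projections in closed form, including those for prescribed marginals and prescribed measurement statistics. Theorem 4.1 derives the choice of fidelity from consistency.

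The closest technical result is that of Fang, Fawzi and Fawzi (2025). They extend Uhlmann's (1976) theorem to measured $f$-divergences whose conjugate $f^*$ is operator convex and operator monotone on a domain unbounded below. The fact that minimisers of these divergences respect coarsening is thus essentially due to them. Our problem is the converse one, for operators that are not assumed to come from any divergence.

The proofs also use standard ideas from monotone operator theory: Minty's (1962) argument and cyclic monotonicity (Rockafellar, 1966).

## 3 Main Result: Informal Overview

Consider a particle in a two-arm interferometer. The prior gives each arm probability $1/2$ and predicts fringes of visibility $0.8$. We then learn that the arm probabilities are $0.9$ and $0.1$. What visibility should we predict?

Invariance forces the answer to have a particular form. The two probabilities have been multiplied by $p=1.8$ and $q=0.2$. The off-diagonal entry of the density matrix must then be multiplied by a number $\theta(p,q)$ that does not depend on the prior.

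Several choices of $\theta$ extend to invariant operators. The geometric mean $\sqrt{pq}$ predicts visibility $0.48$, and the harmonic mean $2pq/(p+q)$ predicts $0.288$. Now suppose that the report is corrected and the probabilities are $1/2$ after all. Updating again, the first rule returns to $0.8$ while the second stays at $0.288$. Under the second rule, a retracted report about the arms has permanently changed the prediction about the fringes.

**Theorem 3.1 (Main Result, Informal).** *Suppose a quantum inference operator keeps its answer when that answer is confirmed, and is invariant under splitting and coarsening. Then it does not extend classical KL minimisation. If retracting coarse information also restores the prior, the operator is maximum fidelity.*

| Requirements | Classical $f$-divergences allowed | Solutions on matrix algebras | Parameter $W$ |
|---|---|---|---|
| Q1–Q3, continuity | all | admissible kernels | accretive |
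| Q1–Q3, continuity, a preorder | all | certain measured $f$-divergences | self-adjoint |
| Q1–Q4 | all | maximum fidelity | zero |

*Table 1. The hierarchy of quantum inference operators. The second column imposes the requirements on commutative algebras only, with $f$ as in Section 4.1. The parameter $W$ is defined in Section 5.*

## 4 Axiomatic Characterization

### 4.1 Inference: axioms and uniqueness

**Notation.** Until Section 4.3, an *algebra* is a non-zero finite-dimensional C\*-algebra $A$. We write $\mathcal M(A)$ for its cone of positive functionals, identified with unnormalised density matrices. Thus $\mathcal M(\mathbb C^X)=[0,\infty)^X$.

A *prior* is a faithful $\sigma\in\mathcal M(A)$. An *information set* is a non-empty closed convex set $I\subseteq\mathcal M(A)$. An *inference operator* $T$ assigns an element $T_\sigma(I)\in I$ to every algebra, prior and information set.

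An *embedding* $j:B\to A$ is a unital injective $*$-homomorphism. Isomorphisms are included. For $I\subseteq\mathcal M(B)$ and for self-adjoint $H\in A$, put
$$j^{\#}I=\{\rho\in\mathcal M(A):\rho\circ j\in I\},\qquad L(H,c)=\{\rho\in\mathcal M(A):\rho(H)\ge c\}.$$

The fidelity is $F(\rho,\sigma)=\operatorname{tr}(\rho^{1/2}\sigma\rho^{1/2})^{1/2}$, and the squared Bures distance is
$$d^2(\rho,\sigma)=\rho(1)+\sigma(1)-2F(\rho,\sigma)=\sup_{S>0}\{\rho(1-S)+\sigma(1-S^{-1})\}.\tag{4.1}$$
The supremum runs over positive invertible $S$. This formula is due to Alberti (1983) and holds on every unital C\*-algebra.

**Q1 (Confirmation).** $T_\sigma(\mathcal M(A))=\sigma$, and $T_\sigma(J)=T_\sigma(I)$ whenever $T_\sigma(I)\in J\subseteq I$.

**Q2 (Isolated System).** $T_{\sigma_1\oplus\sigma_2}(I_1\oplus I_2)=T_{\sigma_1}(I_1)\oplus T_{\sigma_2}(I_2)$.

**Q3 (Coarse-grain Consistency).** $T_\sigma(j^{\#}I)\circ j=T_{\sigma\circ j}(I)$ for every embedding $j$.

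**Q4 (Retraction).** If $\rho=T_\sigma(j^{\#}I)$ is faithful, then $T_\rho(j^{\#}\{\sigma\circ j\})=\sigma$.

We call $T$ *invariant* if it satisfies Q1–Q3.

On commutative algebras, all four axioms hold for the minimisation of $\sum_x\sigma_xf(\rho_x/\sigma_x)$, for any continuous strictly convex $f:[0,\infty)\to\mathbb R$ with its minimum at $1$. Axioms Q1 and Q2 are immediate, and Q3 and Q4 follow from Jensen's inequality.

**Theorem 4.1 (Uniqueness).** *Exactly one inference operator satisfies Q1–Q4. It is*
$$T_\sigma(I)=\operatorname*{arg\,min}_{\rho\in I}d^2(\rho,\sigma).$$
*When $I$ consists of normalised states, it maximises the fidelity with the prior.*

**Theorem 4.2 (No Invariant Extension of KL Minimisation).** *No invariant operator agrees with KL minimisation on commutative algebras. This holds even if agreement is required only for probability priors and information sets $\{\rho:\rho(1)=1,\ \rho(H)\ge c\}$.*

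*Proof sketch.* Invariance makes the response to information about a single observable linear in the prior, and hence given by a positive kernel (Lemma A.3). Exchanging two copies of a system shows that the response is monotone in the observable (Lemma A.5). Rotating the observable turns monotonicity into an inequality on the kernel (Lemma C.2). The exponential function violates this inequality. Under Q4 the kernel has rank one, and the inequality then determines it. The full proofs are in Appendix A. ∎

### 4.2 Representation of invariant operators

Call $T$ *continuous* if, for each prior, $T_\sigma(L(H,c))$ is continuous in $(H,c)$ on the set of pairs for which some $\rho\in\mathcal M(A)$ has $\rho(H)>c$.

A Hermitian kernel $k$ is *positive* if $\sum_{x,z}\bar a_xa_zk(x,z)\ge0$ for every finitely supported complex vector $a$. It is *conditionally positive* if this holds whenever $a$ is *balanced*, meaning $\sum_xa_x=0$.

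For $H=\sum_xxP_x$ with spectrum in the domain of $k$, define
$$k_H(K)=\sum_{x,z}k(x,z)P_xKP_z,\qquad R_\sigma(H)=\sigma\circ k_H,\qquad L_\sigma(H)=L\bigl(H,R_\sigma(H)(H)\bigr).$$

**Definition 4.3 (Admissible Kernel).** A kernel $k$ on $(-\infty,1)$, with diagonal $\gamma(x)=k(x,x)$, is *admissible* if:

- (K1) $k$ is positive;
- (K2) $(x+z-2)k(x,z)$ is conditionally positive;
- (K3) $\gamma(0)=1$, $\gamma(-\infty)=0$ and $\gamma(1^-)=\infty$.

**Definition 4.4 (The Operator $T^k$).** Let $k$ be admissible and let $I$ contain a faithful element. A *multiplier* for $I$ is a self-adjoint $H<1$ such that
$$R_\sigma(H)\in I\subseteq L_\sigma(H).\tag{4.2}$$
We set $T^k_\sigma(I)=R_\sigma(H)$.

For a general $I\ne\{0\}$, its *support* is the smallest projection $e$ with $\rho(1-e)=0$ for all $\rho\in I$. Regard $I$ as a subset of $\mathcal M(eAe)$, where it contains a faithful element by convexity, and apply the definition with the prior $\sigma|_{eAe}$.

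Proposition A.1 shows that $T^k$ is well defined.

**Theorem 4.5 (Representation).**

*(i) The map $k\mapsto T^k$ is a bijection from admissible kernels onto continuous invariant operators.*

*(ii) The following are equivalent for an admissible kernel $k$.*

- *For every $(A,\sigma)$ there is a total preorder on $\mathcal M(A)$ whose unique least element in each information set $I$ is $T^k_\sigma(I)$.*
- *For some positive measure $\mu$ on $[1,\infty)$,*
$$k(x,z)=\int\frac{d\mu(w)}{(w-x)(w-z)}.\tag{4.3}$$

*In that case, on sets containing a faithful element, $T^k$ minimises*
$$D_\sigma(\rho)=\sup_{H<1}\{\rho(H)-\sigma(G(H))\},\qquad G(x)=\int_0^x\gamma(t)\,dt.\tag{4.4}$$

The proof is in Appendix A.4. The functional (4.4) is the measured $f$-divergence with $f^*=G$; see Fang et al. (2025, Proposition 1 and Theorem 2). For $\mu=\delta_1$ it is (4.1).

### 4.3 General algebras

Let $M$ be a von Neumann algebra, $\mathcal M(M)$ its cone of normal positive functionals, and $\sigma\in\mathcal M(M)$ faithful. Minimisers need not exist here, so we allow the operator to be partially defined.

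Call $I$ *thick* if $I=C\cap\mathcal M(M)$, where $C$ is a convex set of self-adjoint normal functionals whose norm interior meets $\mathcal M(M)$. Finitely many strictly feasible inequalities on expectations define a thick set.

**Theorem 4.6 (Uniqueness on von Neumann Algebras).** *Let $T$ satisfy Q1–Q4 in finite dimensions. Suppose that $T_\sigma(I)\in I$ is also defined on a class of convex subsets of $\mathcal M(M)$, and that:*

*(a) the class contains $j^{\#}I$, and Q3 holds, for every embedding $j$ of a finite-dimensional algebra into $M$ and every information set $I$ on that algebra;*

*(b) $T_\sigma(I)=T_\sigma(J)$ whenever both lie in $I\cap J$.*

*Then $T_\sigma(I)$ minimises $d^2(\cdot,\sigma)$ over every thick $I$ in the class. Conversely, Bures minimisation satisfies (a) and (b) on the class of convex sets where it has a unique solution.*

Condition (b) is the form of Q1 suited to a partial operator. The proof is in Appendix B.

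## 5 Geometry of Quantum Inference

Admissible kernels have an explicit parametrisation. A closed densely defined operator $W$ on a Hilbert space is *m-accretive* if $\operatorname{Re}\langle\xi,W\xi\rangle\ge0$ on its domain and $W+1$ is onto. In that case $\|s(W+s)^{-1}\|\le1$ for $s>0$, and $s(W+s)^{-1}\to1$ strongly as $s\to\infty$. A densely defined accretive operator for which $W+1$ has dense range has an m-accretive closure (Lumer and Phillips, 1961). Inner products are linear in the second argument.

**Proposition 5.1 (Realisation).** *The admissible kernels are exactly the kernels*
$$k(x,z)=\langle u_x,u_z\rangle,\qquad u_x=v+x(W+1-x)^{-1}v,\tag{5.1}$$
*where $W$ is m-accretive and $v$ is a unit vector outside the range of $W$.*

*Proof.* For balanced $a$, write $Ua=\sum a_xu_x$ and $Va=\sum a_x(x-1)u_x$. Condition (K2) says that $\operatorname{Re}\langle Ua,Va\rangle\ge0$.

First define $u_x$ by (5.1), with $v$ any unit vector. Then $W(u_x-v)=(x-1)u_x+v$, so $WUa=Va$ and (K2) holds. Also $u_0=v$, and $u_x\to0$ as $x\to-\infty$. By Lemma C.3, $\|u_x\|$ is non-decreasing.

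This norm stays bounded as $x\uparrow1$ exactly when $v\in\operatorname{ran}W$. Indeed, if $v=W\xi$ then $\|(W+s)^{-1}v\|\le2\|\xi\|$. Conversely, if $\xi_s=(W+s)^{-1}v$ stays bounded as $s\downarrow0$, then $W\xi_s\to v$. The graph of $W$ is weakly closed, so a weak limit point $\xi$ satisfies $W\xi=v$.

Now let $k$ be admissible. Write $k(x,z)=\langle u_x,u_z\rangle$ with vectors $u_x$ of dense span. Since $u_x\to0$ as $x\to-\infty$, the vectors $Ua$ are dense. By Lemma C.3(a), the formula $W(Ua)=Va$ defines an operator, which is accretive by (K2). It satisfies
$$(W+1-y)(u_y-u_x)=(y-x)u_x.\tag{5.2}$$
Taking $y=0$ and using the continuity of $u$ shows that $W+1$ has dense range. So the closure of $W$ is m-accretive. Taking $x=0$ gives (5.1) with $v=u_0$. Finally $v\notin\operatorname{ran}W$, because $\gamma(1^-)=\infty$. ∎

By the spectral theorem, the kernels (4.3) are those realised by a self-adjoint $W$. Maximum fidelity is realised by $W=0$.

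**Example 5.2 (An Invariant Operator That Minimises Nothing).** Let $k(x,z)=2/(2-x-z)$. This is twice the Gram kernel of the functions $t\mapsto\exp((x-1)t)$ in $L^2(0,\infty)$, and $(x+z-2)k$ is constant. So $k$ is admissible. The density matrix $\rho=R_\sigma(H)$ solves
$$\rho-\sigma=\tfrac12(H\rho+\rho H).$$
On commutative algebras, $T^k$ minimises the reverse KL divergence. A kernel of the form (4.3) is the divided difference of $G$. Here $G(x)=-\log(1-x)$, whose divided difference is not $k$. Hence no family of preorders represents $T^k$.

**Corollary 5.3 (Rigidity).** *If an admissible kernel satisfies $|k(x,z)|^2=\gamma(x)\gamma(z)$ for one pair $x\ne z$, then $T^k$ is Bures minimisation.*

*Proof.* The vector $u_z$ is a multiple of $u_x$, and differs from it because $\gamma$ is strictly increasing (Lemma C.3). By (5.2), $u_x$ is an eigenvector of $W+1$, with eigenvalue $w$ say, and $\operatorname{Re}w\ge1$. Then (5.2) gives $u_y=\frac{w-x}{w-y}u_x$ for all $y$. Since $\gamma(1^-)=\infty$, we have $w=1$. So $k$ is (4.3) with $\mu=\delta_1$. ∎

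Every other continuous invariant operator therefore loses visibility in every round trip of the kind described in Section 3.

## 6 Discussion

### 6.1 Relation to existing axiomatisations

Classically, invariance leaves $f$ free, and further axioms are used to select KL. On matrix algebras, invariance rules KL out, and retraction selects the Hellinger distance as the classical restriction.

Minimisation of the Umegaki divergence $\operatorname{tr}(\rho\log\rho-\rho\log\sigma-\rho+\sigma)$ satisfies Q1 and Q2. Theorem 4.2 shows that its failure of Q3 cannot be repaired by choosing another quantum relative entropy, or even by abandoning minimisation. Any extension of KL minimisation to all quantum priors must give up one of Q1–Q3.

Sharp conditioning does not distinguish between invariant operators. By Lemma A.2(c) and (d), each answers $\{\rho:\rho(e)=\rho(1)=1\}$ with the Lüders state $\sigma(e\,\cdot\,e)/\sigma(e)$.

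### 6.2 Relation to information geometry

Petz's family of metrics is defined by an inequality, namely contraction under channels. Axiom Q3 asks for an equality: a coarse problem must be solved in the same way inside every larger algebra. For classical $f$-divergences, conditioning turns the inequality into this equality. For quantum states the equality is a much stronger demand.

### 6.3 Scope and limitations

The operators considered are single-valued, the information is convex and the priors are faithful. Following Trésor et al., we impose the axioms on unnormalised functionals, and the proofs use this freedom. Continuity is assumed in Theorem 4.5 but not in Theorems 4.1, 4.2 and 4.6. In infinite dimensions we identify the answer on thick sets whenever an answer is given. We do not claim that one always exists.

## 7 Conclusions

Consistency requirements that leave infinitely many classical inference rules leave one quantum rule, maximum fidelity. Without retraction, the continuous rules are classified by the resolvents of accretive operators, and divergence minimisation is the self-adjoint case. The restrictions come from comparing an observable with its rotations, a comparison that has no classical counterpart.

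## Appendix A. Axiomatic Representation on Matrix Algebras

This appendix uses the three lemmas of Appendix C, which are independent of the rest of the paper. We write $R$ for $R_\sigma$ when the prior is fixed.

### A.1 Construction of the operators

**Proposition A.1.** *For every admissible $k$, the operator $T^k$ is well defined, invariant and continuous. Moreover,*
$$(R(H)-R(H'))(H-H')\ge0\tag{A.1}$$
*for all $H,H'<1$, with equality only if $R(H)=R(H')$.*

*Proof.* By Lemma C.3 with $m=1$, the kernel $k$ is continuous and $\gamma$ is strictly increasing, hence positive. Approximating $k$ by polynomials on compact sets shows that $R$ is continuous.

On any finite set we can write $k(x,z)=\sum_i\overline{g_i(x)}g_i(z)$. Then $k_H(K)=\sum_ig_i(H)^*Kg_i(H)$, so $R(H)$ is positive. It is also faithful. Indeed, $R(H)(K^*K)=0$ gives $Kg_i(H)=0$ for all $i$, hence $K\gamma(H)=0$ and $K=0$.

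*Monotonicity and uniqueness.* Use the notation of Lemma C.1 and put $\Delta_i=g_i(H)-g_i(H')$. The left side of (A.1) equals
$$\sum_{x,z}(x+z-2)k(x,z)\,\sigma(E_xE_z)+\sum_i\sigma\bigl(\Delta_i^*(2-H-H')\Delta_i\bigr).$$
Since $\sum_xE_x=0$, the numbers $\sigma(E_xE_z)$ form the Gram matrix of vectors with sum zero. Applying (K2) to each coordinate shows that the first sum is non-negative. The second sum is non-negative, and it vanishes only if every $\Delta_i=0$. In that case $R(H)=R(H')$.

If $H$ and $H'$ are both multipliers for $I$, then (4.2) makes the left side of (A.1) non-positive. So $R(H)=R(H')$.

*A compactness bound.* For faithful $\tau$, we claim that
$$\{H<1:R(H)(H)\le\tau(H)\}\ \text{ is a compact subset of }\ \{H<1\}.\tag{A.2}$$
We have
$$R(H)(H)-\tau(H)=\sum_x\sigma(P_x)\,x\,(\gamma(x)-t_x),\qquad t_x=\tau(P_x)/\sigma(P_x).$$
The numbers $\sigma(P_x)$ and $t_x$ lie in a fixed compact subinterval of $(0,\infty)$. Uniformly for $t$ in this interval, $x(\gamma(x)-t)$ is bounded below, and by (K3) it tends to $+\infty$ as $x\to-\infty$ or $x\uparrow1$. This proves (A.2).

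*Existence.* Let $\tau\in I$ be faithful and put $\varphi(K)=\inf_{\rho\in I}\rho(K)$. This function is concave, upper semicontinuous and positively homogeneous. On $C_n=\{-n\le H\le1-1/n\}$ consider the map
$$H\mapsto\operatorname*{arg\,min}_{K\in C_n}\Bigl\{\tfrac12\|K-H\|_2^2+R(H)(K)-\varphi(K)\Bigr\}.$$
It is continuous, because $R$ is continuous and proximal maps are non-expansive. By Brouwer's theorem it has a fixed point $H$. By convexity, $H$ minimises $\psi(K)=R(H)(K)-\varphi(K)$ over $C_n$.

Comparison with $K=0$ gives $R(H)(H)\le\varphi(H)\le\tau(H)$. By (A.2), $H$ is interior to $C_n$ when $n$ is large, so it minimises $\psi$ globally. Homogeneity gives $\psi\ge0$ and $\psi(H)=0$. By separation, $\psi\ge0$ means $R(H)\in I$. The equality $\psi(H)=0$ means $I\subseteq L_\sigma(H)$.

*Invariance.* The multiplier $0$ gives $T^k_\sigma(\mathcal M(A))=\sigma$. The answer to $I$ is faithful on the support of $I$. Hence, if $T^k_\sigma(I)\in J\subseteq I$, then $J$ has the same support and admits the same multiplier. This proves Q1.

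Supports and multipliers combine under direct sums, which gives Q2.

For Q3, let $I$ have support $e$ and multiplier $H$. Every element of $j^{\#}I$ vanishes on $1-j(e)$. Since $k_{j(H)}\circ j=j\circ k_H$, the faithful functional $R(j(H))$ on $j(e)Aj(e)$ lies in $j^{\#}I$ and restricts to the answer to $I$. So $j^{\#}I$ has support $j(e)$ and multiplier $j(H)$, and Q3 follows.

*Continuity.* Let $(K_n,c_n)\to(K,c)$, and choose a faithful $\tau$ with $\tau(K)>c$. Eventually $\tau\in L(K_n,c_n)$, so multipliers $H_n$ for these sets lie in the compact set (A.2).

Any limit point $H$ satisfies $R(H)\in L(K,c)$. It also satisfies $\rho(H)\ge R(H)(H)$ whenever $\rho(K)>c$, and such $\rho$ are dense in $L(K,c)$. So $H$ is a multiplier for $L(K,c)$. Uniqueness of the answer gives convergence. ∎

### A.2 Information about one observable

In Sections A.2 and A.3, $T$ is an arbitrary invariant operator.

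**Lemma A.2.**

*(a) If $T_\sigma(I)$ and $T_\sigma(J)$ both lie in $I\cap J$, they are equal. If $\sigma\in I$, then $T_\sigma(I)=\sigma$.*

*(b) Suppose $T_{\sigma_1\oplus\sigma_2}(I)=\rho_1\oplus\rho_2$, with $\rho_1\in I_1$ and $I_1\oplus\{\rho_2\}\subseteq I$. Then $T_{\sigma_1}(I_1)=\rho_1$.*

*(c) $T_\sigma(\{\rho:\rho(1)=p\,\sigma(1)\})=p\sigma$ for all $p\ge0$.*

*(d) If $I$ has support $e\ne0$, then $T_\sigma(I)$ is the answer computed in $eAe$ with the prior $\sigma|_{eAe}$.*

*Proof.* Part (a) follows from Q1, and part (b) from Q1 and Q2.

For (c), let $s=\sigma(1)$. For $0<t<s$, let $\phi(t)$ be the first coordinate of the answer to the same constraint on $\mathbb C^2$ with prior $(t,s-t)$. By Q3, on any algebra with a prior $\sigma$ of mass $s$, the answer $\rho$ satisfies $\rho(e)=\phi(\sigma(e))$ for all projections $e\ne0,1$.

On $\mathbb C^3$ this gives $\phi(t+t')=\phi(t)+\phi(t')$ for $t+t'<s$. A non-negative additive function is linear, and $\phi(t)+\phi(s-t)=ps$. So $\phi(t)=pt$. Projections span the algebra, so $\rho=p\sigma$.

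For (d) with $e\neq1$, apply Q3 and Q2 to the subalgebra $eAe\oplus\mathbb C(1-e)$. ∎

**Lemma A.3 (Universal Kernel).** *There is a positive kernel $\theta$ on $[0,\infty)$, with $\theta(p,p)=p$, that has the following property. Let $j:\mathbb C^X\to A$ be an embedding, let $P_x=j(\delta_x)$, and suppose $T_{\sigma\circ j}(I)=(r_x\sigma(P_x))_x$. Then*
$$T_\sigma(j^{\#}I)(K)=\sum_{x,z}\theta(r_x,r_z)\,\sigma(P_xKP_z),\qquad K\in A.\tag{A.3}$$

*Proof.* Fix $r$. For any family $P=(P_x)$ of orthogonal projections with sum $1$, zeros allowed, put
$$J_{P,\sigma}=\{\rho:\rho(P_x)=r_x\sigma(P_x)\text{ for all }x\},\qquad\Phi_P(\sigma)=T_\sigma(J_{P,\sigma}).$$
In the setting of the lemma, Q3 gives $T_\sigma(j^{\#}I)\in J_{P,\sigma}\subseteq j^{\#}I$. By Q1, it suffices to compute $\Phi_P(\sigma)$. Axiom Q3 also gives, for every embedding $\iota$,
$$\Phi_{\iota(P)}(\sigma)\circ\iota=\Phi_P(\sigma\circ\iota).\tag{A.4}$$

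*Diagonal blocks.* On the subalgebra $\bigoplus_xP_xAP_x$, the information is a direct sum of mass constraints. By (A.4), Q2 and Lemma A.2(c),
$$\Phi_P(\sigma)(K)=r_x\sigma(K),\qquad K\in P_xAP_x.\tag{A.5}$$

*Linearity.* By (A.5), $\Phi_{P\oplus P'}(\sigma\oplus\sigma')$ lies in $J_{P,\sigma}\oplus J_{P',\sigma'}$. This is a subset of $J_{P\oplus P',\sigma\oplus\sigma'}$, so Q1 and Q2 give
$$\Phi_{P\oplus P'}(\sigma\oplus\sigma')=\Phi_P(\sigma)\oplus\Phi_{P'}(\sigma').\tag{A.6}$$
Applying (A.4) to the diagonal embedding $A\to A\oplus A$ yields
$$\Phi_P(\sigma+\sigma')=\Phi_P(\sigma)+\Phi_P(\sigma').$$
Since its values are positive, $\Phi_P$ is monotone along rays and hence positively homogeneous. It therefore extends linearly. Thus $\Phi_P(\sigma)=\sigma\circ\Psi_P$ for a positive linear map $\Psi_P:A\to A$.

*Off-diagonal blocks.* Take $A=M_2$, $P=(e_{11},e_{22})$ and $r=(p,q)$. By (A.4), $\Psi_P$ commutes with conjugation by $\operatorname{diag}(i,1)$. The eigenspace of this conjugation for the eigenvalue $i$ is $\mathbb Ce_{12}$. We can therefore define $\theta$ by
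$$\Psi_P(e_{12})=\theta(p,q)e_{12}.$$
Lemma A.2(c) and Q1 give $\theta(p,p)=p$.

In a general algebra, let $v\in P_xAP_z$ be a non-zero partial isometry with $x\ne z$, and put $e=vv^*+v^*v$. The subalgebra $C^*(v)\oplus(1-e)A(1-e)$ contains every projection of the family $P$. Its first summand is a copy of $M_2$ in which $v=e_{12}$. By (A.4) and (A.6), $\Psi_P(v)=\theta(r_x,r_z)v$. Such elements $v$ span $P_xAP_z$, which proves (A.3).

Finally, on $M_n$ with the diagonal partition, $\Psi_P$ sends the all-ones matrix to $(\theta(r_x,r_z))_{x,z}$. So $\theta$ is positive. ∎

### A.3 Recovery of the multiplier

Let $X\subset\mathbb R$ be finite and non-empty, and let $h\in\mathbb C^X$ be the function $h(x)=x$. For $q\in(0,\infty)^X$ and $r\in[0,\infty)^X$, put $c_q(r)=\sum_xxq_xr_x$. Write $c(r)=\sum_xxr_x$. Call $r$ a *profile* on $X$ if, for some $q$,
$$T_q\bigl(L(h,c_q(r))\bigr)=rq.\tag{A.7}$$

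**Lemma A.4.**

*(a) If (A.7) holds for one $q$, it holds for all $q$.*

*(b) Restrictions of profiles are profiles, and so are dilations $x\mapsto r_{\lambda x}$ with $\lambda>0$. The constant $\mathbf 1$ is a profile. Every profile has $r_0=1$ if $0\in X$.*

*(c) For two profiles on $X$, the numbers $x(r_x-r'_x)$ are all non-negative or all non-positive.*

*(d) If $\max X>0$, then $c$ is a bijection from the profiles on $X$ onto $[c(\mathbf 1),\infty)$, and its inverse is continuous. In particular the profiles form a closed set.*

*Proof.* (a) Suppose (A.7) holds for $q$, and let $0<q'<q$ coordinatewise. Lift the problem along the diagonal embedding to $\mathbb C^X\oplus\mathbb C^X$, with prior $q'\oplus(q-q')$. By Lemma A.3 the answer is $rq'\oplus r(q-q')$. Lemma A.2(b) then gives (A.7) for $q'$.

It remains to pass from $q$ to $nq$ for integers $n$. Write $T_{nq}(L(h,nc_q(r)))=r'nq$, and lift this problem to $n$ copies of the prior $q$. The answer consists of $n$ copies of $r'q$. It lies in the direct sum of $n$ copies of $L(h,c_q(r))$, which is contained in the lifted set. By Q1 and Q2, $r'q=rq$.

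(b) Restriction is Lemma A.2(b). Dilation rescales $h$ and leaves the half-space unchanged. The last two claims follow from Lemma A.2(a), the final one after restriction to $\{0\}$.

(c) If both strict signs occur, some $q$ has $c_q(r)=c_q(r')$. Then (a) gives $r=r'$, a contradiction.

(d) The map $c$ is injective on profiles by (a). If $c(r)\le c(\mathbf1)$, then $r=\mathbf1$ by Lemma A.2(a).

For $t>c(\mathbf1)$, let $r=T_{\mathbf1}(L(h,t))$. This is a profile by Q1. Suppose that $c(r)>t$. Lift the problem to the prior $\varepsilon\mathbf1\oplus(1-\varepsilon)\mathbf1$, where the answer is $\varepsilon r\oplus(1-\varepsilon)r$. For small $\varepsilon$, Lemma A.2(b) applies to the segment $I_1$ joining $\varepsilon r$ to $\varepsilon\mathbf1$. This segment contains its prior, so $r=\mathbf1$, a contradiction. Hence $c(r)=t$.

By (c), $\sum_x|x|\,|r_x-r'_x|=|c(r)-c(r')|$. Together with $r_0=1$, this gives continuity of the inverse. ∎

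A function on an interval will be called a profile if all its finite restrictions are profiles.

**Lemma A.5 (Exchange).** *Let $r$ be a profile on $X$ and put $k(x,z)=\theta(r_x,r_z)$. For every prior $\sigma$ and every $H$ with spectrum in $X$,*
$$T_\sigma(L_\sigma(H))=R_\sigma(H).\tag{A.8}$$
*Moreover, $(x+z-2y)k(x,z)$ is conditionally positive for every $y\in X$.*

*Proof.* Equation (A.8) is Lemma A.3 for the subalgebra generated by $H$.

Apply it to $H\oplus H'$ and to $H'\oplus H$, with prior $\sigma\oplus\sigma$. The answers are $R(H)\oplus R(H')$ and $R(H')\oplus R(H)$. Suppose that
$$(R(H)-R(H'))(H-H')<0.$$
Then each answer lies in both half-spaces. By Lemma A.2(a) they coincide, so $R(H)=R(H')$. This contradicts the strict inequality. Lemma C.2 therefore applies on every finite subset of $X$. ∎

In particular, Lemma C.3 applies to every profile whose domain has a maximum $m$, and all profiles are non-decreasing.

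**Lemma A.6.** *For each integer $N\ge3$ there is a profile $\beta_N$ on $(-\infty,1]$ with $\beta_N(1)=N$.*

*Suppose every $\beta_N$ is continuous at $1$. Then there is a continuous strictly increasing profile $\gamma$ on $(-\infty,1)$ such that:*

*(a) $\gamma(0)=1$ and $\gamma(1^-)=\infty$;*

*(b) every profile on a finite set $X$ with $\max X>0$ has the form $x\mapsto\gamma(\lambda x)$, where $0\le\lambda\max X<1$;*

*(c) the kernel $k(x,z)=\theta(\gamma(x),\gamma(z))$ satisfies (K1) and (K2).*

*Proof.* Let $X$ be finite with $\max X=1$. Profiles are non-decreasing, so $c(r)\le|X|r_1$. By Lemma A.4(d) and the intermediate value theorem, some profile on $X$ has $r_1=N$.

As $X$ varies, the conditions "$\beta|_X$ is a profile and $\beta(1)=N$" define closed subsets of the compact space $[0,N]^{(-\infty,1]}$. They have the finite intersection property. Any common point serves as $\beta_N$.

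Assume now that each $\beta_N$ is continuous at $1$. Since $\beta_N(0)=1\ne N$, Lemma C.3 shows that $\beta_N$ is continuous and strictly increasing.

Let $r$ be a profile on a finite $X$ with $\max X=1$ and $r_1<N$. Lemma A.4 gives $c(\mathbf1)\le c(r)<c(\beta_N|_X)$. So for some $\lambda\in[0,1)$, the profile $\beta_N(\lambda\,\cdot)$ on $X$ has the same value of $c$ as $r$. By injectivity,
$$r_x=\beta_N(\lambda x),\qquad\lambda=\beta_N^{-1}(r_1).\tag{A.9}$$
The number $\lambda$ depends only on $r_1$. Hence $\beta_{N'}$ is a dilation of $\beta_N$ whenever $N'<N$.

Put $\lambda_N=\beta_N^{-1}(2)$. The functions $\beta_N(\lambda_N\,\cdot)$ are defined on the strictly increasing intervals $(-\infty,1/\lambda_N]$, and they extend one another. Their union is an unbounded profile $\beta$ on some interval $(-\infty,b)$, with $\beta(0)=1$ and $\beta(1)=2$.

For $1<m<b$, Lemma C.3(c) on $\{0,1,m\}$ gives $2(m-1)^2\le m^2$. Hence $b<\infty$, and we set $\gamma(x)=\beta(bx)$.

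Part (a) is now clear, and (b) follows from (A.9) by dilation. Part (c) follows from Lemma A.3 and from Lemma A.5 on letting $y\uparrow1$. ∎

**Lemma A.7.** *If the kernel $k$ of Lemma A.6 also satisfies $\gamma(-\infty)=0$, then $T=T^k$.*

*Proof.* The kernel is admissible. If $I$ contains a faithful element, Proposition A.1 provides $H$ with $R(H)\in I\subseteq L_\sigma(H)$. By (A.8) and Q1, $T_\sigma(I)=R(H)$. Lemma A.2(d) handles the remaining sets. ∎

### A.4 Proofs of the representation theorems

**Proof of Theorem 4.5(i).** Let $T$ be continuous and invariant. We work on $\mathbb C^2$ with prior $(1,1)$.

For $x<1$, the answer to $xp_1+p_2\ge x\beta_N(x)+N$ is $(\beta_N(x),N)$. Letting $x\uparrow1$ shows that $(\beta_N(1^-),N)$ is the answer to a constraint that is symmetric in $p_1$ and $p_2$. By Q3 this answer is symmetric, so $\beta_N(1^-)=N$. Lemma A.6 applies.

Suppose that $\ell=\gamma(-\infty)>0$. For $\varepsilon>0$, the answer to $-p_1+\varepsilon p_2\ge-\ell/2$ is a profile on $\{-1,\varepsilon\}$. By Lemma A.6(b) it has $p_1\ge\ell$, so $p_2\ge\ell/(2\varepsilon)$. This contradicts continuity at $\varepsilon=0$. Hence $\ell=0$, and $T=T^k$ by Lemma A.7.

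Suppose also that $T=T^{k'}$ with $k'$ admissible. Its diagonal $\gamma'$ is then a profile. By Lemma A.6(b), $\gamma'=\gamma(\lambda\,\cdot)$ for a single $\lambda\le1$, determined by $\gamma'(1/2)$. Since $\gamma'(1^-)=\infty$, we have $\lambda=1$.

The two kernels therefore define the same half-spaces $L_\sigma(H)$. Comparing the answers gives $\sigma\circ k_H=\sigma\circ k'_H$ for all $\sigma$ and $H$, so $k=k'$. Proposition A.1 completes the proof. ∎

**Proof of Theorem 4.5(ii).** We use two classical facts about a $C^1$ function $G$ on $(-\infty,1)$; see Bhatia (1997, Chapter V). Let $G^{[1]}$ denote its divided difference.

- *Daleckii–Krein formula.* The derivative of $H\mapsto G(H)$ is $(G^{[1]})_H$.
- *Löwner's theorem.* If $G^{[1]}$ is a positive kernel, it is a non-negative constant plus a kernel of the form (4.3).

Suppose that $T^k$ is given by preorders. Take $H_1,\dots,H_n<1$, with indices modulo $n$. For the prior $\sigma\oplus\dots\oplus\sigma$, the functional $\rho^l=\bigoplus_iR(H_{i+l})$ is the answer to
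$$L^l=L\Bigl(\bigoplus_iH_{i+l},\ \sum_iR(H_i)(H_i)\Bigr).$$
If $\sum_iR(H_{i+1})(H_i)>\sum_iR(H_i)(H_i)$, then $\rho^{l+1}\in L^l\setminus\{\rho^l\}$ for every $l$. This gives a strict cycle $\rho^0\prec\rho^1\prec\dots\prec\rho^0$, which is impossible. Therefore
$$\sum_iR(H_{i+1})(H_{i+1}-H_i)\ge0.$$

Apply this to fine subdivisions of a closed polygon, in both orientations. The continuous one-form $R$ has zero integral around the polygon. So $R$ is the derivative of
$$\Lambda(H)=\int_0^1R(tH)(H)\,dt=\sigma(G(H)).$$
Differentiating along unitary conjugations gives $k_H([Z,H])=[Z,G(H)]$ for skew-adjoint $Z$, and then for all $Z$ by linearity. Taking $Z$ to be a matrix unit shows that $k=G^{[1]}$. Löwner's theorem gives (4.3), the constant being zero because $\gamma(-\infty)=0$.

Conversely, (4.3) implies $k=G^{[1]}$. Then $R$ is the derivative of $\Lambda$, which is convex by (A.1). If $H$ is a multiplier for $I$ and $\rho\in I$, then
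$$D_\sigma(\rho)\ge\rho(H)-\Lambda(H)\ge R(H)(H)-\Lambda(H)=D_\sigma(R(H)).$$
Equality forces $H$ to attain the supremum (4.4) for $\rho$, and differentiation then gives $\rho=R(H)$. So $R(H)$ is the unique minimiser.

To cover all information sets, order functionals first by decreasing rank of their support $e$, and then by the value of (4.4) computed in $eAe$. The elements of maximal rank in a convex set share the support of that set. Hence $T^k_\sigma(I)$ is the unique least element of $I$. ∎

**Proof of Theorem 4.1.** *Existence.* The kernel
$$k(x,z)=\frac1{(1-x)(1-z)}$$
is admissible, because $(x+z-2)k(x,z)=-\frac1{1-x}-\frac1{1-z}$ gives the zero form on balanced vectors. For this kernel, (4.4) is (4.1).

If $\rho$ is supported by $e$, then $F(\rho,\sigma)$ depends on $\sigma$ only through $e\sigma e$. Hence $T^k_\sigma(I)$ is the unique Bures minimiser on every information set. It satisfies Q1–Q3 by Proposition A.1.

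If $\rho=T^k_\sigma(j^{\#}I)$ is faithful, then $\rho=\sigma(S^{-1}\cdot S^{-1})$ for a positive invertible $S$ in the range of $j$. Thus $\sigma=R_\rho(1-S^{-1})$. The expectation of $1-S^{-1}$ is constant on $j^{\#}\{\sigma\circ j\}$, so this element is a multiplier for that set with prior $\rho$. This proves Q4.

*Uniqueness.* Let $T$ satisfy Q1–Q4. Take a prior on $M_2$ with $\sigma(e_{12})\ne0$, and impose that its diagonal entries be multiplied by $p,q>0$. By Lemma A.3, the answer multiplies $\sigma(e_{12})$ by $\theta(p,q)$. It is faithful because $|\theta(p,q)|^2\le pq$. Axiom Q4 gives
$$\theta(p,q)\,\theta(1/p,1/q)=1.$$
Since also $|\theta(1/p,1/q)|^2\le1/(pq)$, we obtain
$$|\theta(p,q)|^2=pq.\tag{A.10}$$
Positivity gives the same equality when $pq=0$.

Let $\beta$ be any profile on $(-\infty,m]$ with $m>0$ and $\beta(m)>1$. Write $\theta(\beta(x),\beta(z))=\langle u_x,u_z\rangle$. By (A.10), every $u_x$ is a multiple of the unit vector $u_0$. We may therefore take $u_x\in\mathbb C$ and $u_0=1$.

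The maps $U$ and $V$ of Lemma C.3 are now linear functionals on balanced vectors, and $U\ne0$ because $|u_m|>1$. By Lemma C.3(a), $\ker U\subseteq\ker V$. So $V=(w-m)U$ for some $w\in\mathbb C$. This says that $(w-x)u_x$ does not depend on $x$, and evaluation at $0$ shows that it equals $w$.

If $w=0$, then $u_m=0$, which is false. Hence $w\notin(-\infty,m]$ and
$$u_x=\frac w{w-x}.\tag{A.11}$$

In particular every $\beta_N$ is continuous at $1$, so Lemma A.6 provides $\gamma$. Apply (A.11) to $\gamma$ on $(-\infty,m]$ for each $m\in(0,1)$. On that interval,
$$1/\gamma(x)=|1-x/w_m|^2.$$
These quadratic polynomials agree on $(-\infty,0]$, so they are all the same polynomial. It vanishes at $1$ because $\gamma(1^-)=\infty$. Thus $w_m=1$ for every $m$, and $k(x,z)=1/((1-x)(1-z))$. Lemma A.7 gives $T=T^k$. ∎

**Proof of Theorem 4.2.** Suppose that such an operator exists. Let $X=\{-5,-3,-1\}$ and $k(x,z)=\theta(\exp x,\exp z)$. Let $\sigma$ be a faithful state on $M_3$, and let $H,H'$ have spectrum $X$.

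On $M_3\oplus M_3\oplus\mathbb C$ put
$$\hat\sigma=\tfrac13(\sigma\oplus\sigma\oplus1),\qquad\hat H=H\oplus H'\oplus y,\qquad\exp y=3-\sigma(\exp H)-\sigma(\exp H').$$
Then $\hat\sigma(\exp\hat H)=1$. Consider the information
$$\{\rho:\rho(1)=1,\ \rho(\hat H)\ge\hat\sigma(\hat H\exp\hat H)\}.$$
On the commutative algebra generated by $\hat H$, its KL projection has density $\exp\hat H$ with respect to the prior. By Lemma A.3, the answer on the whole algebra is
$$\tfrac13\bigl(R(H)\oplus R(H')\oplus\exp y\bigr).$$

Exchanging $H$ and $H'$ changes neither $y$ nor the threshold. The argument of Lemma A.5 therefore gives $(R(H)-R(H'))(H-H')\ge0$. By Lemma C.2 and Lemma C.3(c) with $m=-1$,
$$2^2\exp(-3)\le4^2\exp(-5).$$
This says that $\exp2\le4$, which is false. ∎

## Appendix B. Inference on von Neumann Algebras

We use the Radon–Nikodym theorem in the following form (Takesaki, 1970, §15). Represent $M$ by the GNS construction for $\sigma$, with cyclic and separating vector $\Omega$. Every $\tau\in\mathcal M(M)$ equals $\langle h\Omega,\,\cdot\,h\Omega\rangle$ for some positive self-adjoint operator $h$ affiliated with $M$ and having $\Omega$ in its domain.

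Write $D(\rho)=d^2(\rho,\sigma)$. By (4.1), $D$ is finite, convex and lower semicontinuous. For positive invertible $S\in M$, put $\rho_S=\sigma(S^{-1}\cdot S^{-1})$. The identity
$$\rho_S(S')+\sigma(S'^{-1})-2\sigma(S^{-1})=\sigma\bigl((S^{-1}-S'^{-1})S'(S^{-1}-S'^{-1})\bigr)\ge0$$
shows that $S$ attains the supremum (4.1) for $\rho_S$. Hence
$$D(\rho')\ge D(\rho_S)+(\rho'-\rho_S)(1-S),\qquad\rho'\in\mathcal M(M).\tag{B.1}$$
If equality holds, then $S$ also attains the supremum for $\rho'$, and differentiation gives $\rho'=\rho_S$.

**Proof of Theorem 4.6.** *Half-spaces.* Let $S$ have finite spectrum, with spectral projections $P_x$, and put
$$L=\{\rho\in\mathcal M(M):(\rho-\rho_S)(1-S)\ge0\}.$$
By (a) and Theorem 4.1, $T_\sigma(L)$ agrees with $\rho_S$ on every finite-dimensional unital subalgebra containing $S$.

Every projection in $P_xMP_x$ lies in such a subalgebra, and so does every partial isometry in $P_xMP_z$ with $x\ne z$. By the spectral theorem and polar decomposition, these elements span a norm-dense subspace of $M$. Thus $T_\sigma(L)=\rho_S$.

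Now let $\rho=T_\sigma(I)$. Condition (b), applied to $I$ and $L$, gives
$$(\rho-\rho_S)(1-S)\le0\quad\text{whenever $S$ has finite spectrum and }\rho_S\in I.\tag{B.2}$$

*Approximation.* Given $\tau\in\mathcal M(M)$, take $h$ as above, and let $\nu$ be its spectral measure in the vector $\Omega$. Put
$$\phi_n(s)=\min\{n,(\lfloor ns\rfloor+1)/n\},\qquad S_n=\phi_n(h)^{-1},\qquad\rho_n=\rho_{S_n}.$$
Each $S_n$ has finite spectrum. Since $\phi_n(h)\Omega\to h\Omega$, we have $\rho_n\to\tau$ in norm. Moreover,
$$(\tau-\rho_n)(S_n)=\int\Bigl(\frac{s^2}{\phi_n(s)}-\phi_n(s)\Bigr)d\nu(s)\longrightarrow0,$$
because the integrand tends to zero pointwise and is dominated by $(1+s)^2$. Hence $(\tau-\rho_n)(1-S_n)\to0$.

*Minimality.* Let $I=C\cap\mathcal M(M)$ be thick, and let $\rho'\in I$ be interior to $C$. For $0<t<1$, the point $\tau=(1-t)\rho+t\rho'$ is interior to $C$. Its approximants $\rho_n$ therefore eventually lie in $I$. By (B.2),
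$$t\,(\rho'-\rho_n)(1-S_n)\ge(\tau-\rho_n)(1-S_n)\longrightarrow0.$$
By (B.1) and lower semicontinuity, $D(\rho')\ge D(\tau)$. Letting $t\downarrow0$ gives $D(\rho')\ge D(\rho)$.

For an arbitrary $\rho''\in I$, apply this to the interior point $(1-t)\rho''+t\rho'$. Convexity gives $D(\rho)\le(1-t)D(\rho'')+tD(\rho')$. Letting $t\downarrow0$ proves that $\rho$ is a minimiser.

*Converse.* Unique minimisers clearly satisfy (b). For (a), suppose first that $I$ contains a faithful element and has multiplier $H$. Put $S=1-j(H)$. By (B.1), $\rho_S$ is the unique minimiser on $j^{\#}I$, and it restricts to the answer to $I$.

Otherwise let $e$ be the image under $j$ of the support of $I$. For $\rho$ supported by $e$, the infimum of $\rho(S)+\sigma(S^{-1})$ is the same in $M$ as in $eMe$. One inequality follows from $S^{-1}\ge(eSe)^{-1}$, with the inverse on the right taken in $eMe$. The other follows by taking $S=S_0+n(1-e)$ and letting $n\to\infty$. So the previous case applies in $eMe$. ∎

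## Appendix C. Kernel Inequalities

**Lemma C.1.** *Let $k$ be a kernel on a finite set $X\subset\mathbb R$. Let $H=\sum_{x\in X}xP_x$ and $H'=\sum_{x\in X}xP'_x$ be spectral decompositions, zero projections allowed, and put $E_x=P_x-P'_x$. Then*
$$k_H(H-H')-k_{H'}(H-H')=\sum_{x,z}k(x,z)\,E_x(x+z-H-H')E_z.$$

*Proof.* Put $Y=x+z-H-H'$. Then
$$P_xYP_z=P_x(H-H')P_z,\qquad P'_xYP'_z=-P'_x(H-H')P'_z,\qquad P_xYP'_z=P'_xYP_z=0.$$
Expand $E_xYE_z$, multiply by $k(x,z)$ and sum. ∎

**Lemma C.2 (Rotation).** *Let $k$ be a Hermitian kernel on a finite set $X\subset\mathbb R$. Suppose that*
$$(R_\sigma(H)-R_\sigma(H'))(H-H')\ge0$$
*for all faithful states $\sigma$ on $M_{|X|}$ and all $H,H'$ with spectrum $X$. Then $(x+z-2y)k(x,z)$ is conditionally positive for every $y\in X$.*

*Proof.* The hypothesis says that the operator in Lemma C.1 is positive. Let $(\eta_x)$ be an orthonormal basis with $H\eta_x=x\eta_x$. Given a balanced vector $a$, put
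$$\xi=\sum_{x\ne y}a_x\eta_x,\qquad Z=\sum_{x\ne y}(\eta_y\eta_x^*-\eta_x\eta_y^*),\qquad H'=\exp(\varepsilon Z)\,H\exp(-\varepsilon Z).$$
Since $a$ is balanced, $Z\xi=-a_y\eta_y$. It follows that $[Z,P_x]\xi=a_x\eta_y$ for every $x$, including $x=y$. Thus $E_x\xi=-\varepsilon a_x\eta_y+O(\varepsilon^2)$.

Evaluating the operator of Lemma C.1 in the vector $\xi$ gives
$$0\le\varepsilon^2\sum_{x,z}\bar a_xa_z(x+z-2y)k(x,z)+O(\varepsilon^3).$$
Divide by $\varepsilon^2$ and let $\varepsilon\to0$. ∎

**Lemma C.3.** *Let $k(x,z)=\langle u_x,u_z\rangle$ be a positive kernel on $X\subseteq(-\infty,m]$, with diagonal $\gamma$. Suppose that $(x+z-2m)k(x,z)$ is conditionally positive. For balanced $a$, put $Ua=\sum a_xu_x$ and $Va=\sum a_x(x-m)u_x$.*

*(a) If $Ua=0$, then $Va$ is orthogonal to $Ub$ for every balanced $b$.*

*(b) For all $x,z\in X$,*
$$(2m-x-z)\|u_x-u_z\|^2\le(x-z)\bigl(\gamma(x)-\gamma(z)\bigr).$$

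*(c) The function $\gamma$ is non-decreasing, $(m-x)^2\gamma(x)$ is non-increasing, and $u$ is continuous on $X\setminus\{m\}$.*

*(d) Either $\gamma$ is strictly increasing on $X$, or it is constant on $X\setminus\{m\}$.*

*Proof.* By hypothesis, the Hermitian form
$$Q(a,b)=\langle Va,Ub\rangle+\langle Ua,Vb\rangle$$
is positive semidefinite on balanced vectors. If $Ua=0$, then $Q(a,a)=0$, and the Cauchy–Schwarz inequality gives $Q(a,b)=0$ for all $b$. This proves (a). Part (b) is the inequality $Q(a,a)\ge0$ for $a=\delta_x-\delta_z$.

For (c), let $z<x$. Part (b) gives $\gamma(z)\le\gamma(x)$. If the two are equal, the second claim is immediate. Otherwise, insert $\|u_x-u_z\|\ge\|u_x\|-\|u_z\|$ into (b) and divide by $\|u_x\|-\|u_z\|$. The result rearranges to
$$(m-x)\|u_x\|\le(m-z)\|u_z\|.$$
So $\gamma$ is locally bounded below $m$, and (b) gives continuity of $u$ there.

For (d), suppose that $\gamma(x)=\gamma(z)$ with $x\ne z$. By (b), $u_x=u_z$. Part (a) with $a=\delta_x-\delta_z$ shows that $u_x$ is orthogonal to $u_y-u_x$ for every $y$. Hence $\gamma(y)-\gamma(x)=\|u_y-u_x\|^2$. Substituting this into (b) gives
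$$2(m-y)\|u_y-u_x\|^2\le0.$$
So $u_y=u_x$ for every $y<m$. ∎
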